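# An Analysis of Unregularized Features and Exceptional Sets in $L_1$-Regularized Approximate Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

$L_1$-Regularized Approximate Linear Programming (RALP) penalizes every feature except the constant. We ask which features should be exempt from the penalty, and how many are needed. The answer decides when RALP benefits from the stability of an MDP, a benefit suggested by Taylor, Geer and Piekut. We show that, measured against the best fit within the same budget, the worst-case error of RALP depends on the exempt features alone. We then determine, for every finite MDP, the least worst-case error that any feature set of a given size can achieve. It is attained by exempting one Lyapunov function and the indicators of its exceptional states. This is optimal up to a factor $1-\delta$ in the approximation error and a factor depending only on $\delta$ in the number of features. We also find the rate at which spare $L_1$ budget can replace exempt features. The upper bound removes the factor $1/(1-\gamma)$ from earlier guarantees when the MDP is sufficiently stable. The lower bound shows that such stability is necessary, with or without regularization.

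## 1. Introduction

Linear programming approaches to value function approximation come with a simple guarantee. If the features can fit the optimal value function to within $\epsilon$, the linear program has error at most $2\epsilon/(1-\gamma)$ (de Farias & Van Roy, 2003). RALP keeps this guarantee while selecting from a very large feature set (Petrik et al., 2010). Taylor, Geer and Piekut (2014) argued that RALP does better on stable MDPs, meaning those with a Lyapunov function that decreases outside a small exceptional set of states.

However, their argument adds a multiple of the Lyapunov function to the best fit, and the penalty may forbid that addition. It also leaves open what happens on the exceptional set. This draws attention to a design choice that appears not to have been analyzed: which features to leave unpenalized.

In Section 4, we derive an exact formula for the worst-case error of RALP. When there is no spare budget, the penalized features drop out of the formula. Standard RALP therefore has worst-case error about $2\epsilon/(1-\gamma)$ in every noiseless MDP whose optimal policy moves, however stable that MDP is.

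Section 5 contains the main result. We attach to each MDP a Lyapunov profile, which measures how much the agent moves outside the best set of $n$ states. We show that this profile gives both an upper and a lower bound on the error achievable by the best feature set.

Section 6 extends the upper bound to sampled constraints. Section 7 applies the results to the room domain and the random walk of Taylor et al.

## 2. Notation and Problem Statement

An MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, transition probabilities $P(s'|s,a)$, rewards $R(s,a)$, and a discount factor $\gamma\in(0,1)$. None of our constants depends on $|\mathcal S|$ or $|\mathcal A|$. For a function $V$ on states, write
$$(DV)(s,a)=V(s)-\gamma\sum_{s'}P(s'|s,a)V(s').$$
If every state has an action at which $DV\ge0$, then $V\ge0$. We call $V$ *feasible* if $DV\ge R$. The optimal value function $V^*$ is the least feasible function.

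The *gaps* of the MDP are $g=DV^*-R$. They are nonnegative and vanish exactly at optimal actions. For any function $W$, the reward $R_W=DW-g$ has optimal value function $W$ and the same gaps. These rewards are the potential-based shapings of $R$ (Ng et al., 1999).

We fix a distribution $\rho$ of state-relevance weights. The discounted occupancy measures of policies started from $\rho$ form the polytope
$$\mathcal M=\{\lambda\ge0: D^T\lambda=\rho\}.$$
For every reward, $\rho^TV^*=\max_{\lambda\in\mathcal M}\lambda^TR$ (Puterman, 1994, §6.9).

We also fix a function $\omega>0$ with $D\omega\ge0$, and measure fit in the norm $\|f\|_\omega=\max_s|f(s)|/\omega(s)$. The main case is $\omega=\mathbf 1$. For $F\ge0$, we write $\|f\|_{1,F}=\sum_sF(s)|f(s)|$.

A *feature set* has two parts. The *free* features span a subspace $U$ of dimension at most $k$. The *penalized* features are the columns $\phi_1,\dots,\phi_K$ of a matrix $\Phi$, scaled so that $\|\phi_j\|_\omega\le1$. We take $k,K\ge1$. The functions available with budget $\psi$ are
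$$\mathcal V_\psi=\{u+\Phi w: u\in U,\ \|w\|_1\le\psi\}.$$
Our problem is to choose the feature set so that a good fit in $\mathcal V_\psi$ forces a good solution of the linear program.

## 3. Previous Work

With all constraints present, RALP is
$$\min\ \rho^TV\quad\text{s.t.}\quad DV\ge R,\quad V\in\mathcal V_\psi. \tag{1}$$
Petrik et al. (2010) allow a weighted penalty in their formulation, but work with $U$ equal to the constants. Taking $\psi=0$ and a general $U$ gives the unregularized Approximate Linear Program (ALP) of Schweitzer and Seidmann (1985).

For ALP, de Farias and Van Roy (2003) showed that if $\omega\in U$ and $D\omega\ge(1-\beta)\omega$ with $\beta<1$, then the solution $\tilde V$ satisfies
$$\|\tilde V-V^*\|_{1,\rho}\le\frac{2\rho^T\omega}{1-\beta}\min_{u\in U}\|V^*-u\|_\omega. \tag{2}$$
Evaluating the condition at a minimizer of $\omega$ gives $\beta\ge\gamma$, so (2) always contains the horizon $1/(1-\gamma)$. So do the later bounds for smoothed and relaxed programs (Desai et al., 2012; Lakshminarayanan et al., 2018; Shariff & Szepesvári, 2020). Taylor et al. (2014) stated a version of (2) for RALP in which the drift condition is waived on an exceptional set, which permits $\beta<\gamma$. Section 4.1 shows that this statement needs a correction, and Section 5.1 supplies one.

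Petrik and Zilberstein (2009) traced large ALP errors to virtual loops, which are cycles created by the features that do not exist in the MDP. Our Theorem 1 is a quantitative form of that idea. They also gave Lyapunov-type bounds for goal-directed search (Petrik & Zilberstein, 2008).

Optimal approximation factors have been determined for projected fixed points and off-policy evaluation (Mou et al., 2023; Amortila et al., 2023). Those estimators need not satisfy Bellman inequalities. Recent work on ALP adapts the state-relevance weights (Pakiman et al., 2020; Li et al., 2026), and Lu and Chen (2026) use sublevel sets of a Lyapunov function to bound sample complexity. We know of no earlier converse to (2), nor of matching bounds that hold for each MDP over all feature sets.

## 4. Unregularized Features

We begin with the quantity to be studied. For the reward $R_W$, let $\operatorname{err}(W)$ be the error $\|\tilde V-W\|_{1,\rho}=\rho^T(\tilde V-W)$ of a solution of (1). It is $+\infty$ if (1) is infeasible.

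**Definition 1.** Let $\epsilon>0$, $\kappa\ge0$ and $\psi\ge\kappa\epsilon$. The *worst-case error* of a feature set is
$$\mathcal E=\sup\{\operatorname{err}(W):\ \|W-V_0\|_\omega\le\epsilon\text{ for some }V_0\in\mathcal V_{\psi-\kappa\epsilon}\}.$$

Thus $\mathcal E$ is the best guarantee that can be given from the dynamics, the gaps, the features and the quality of fit. The amount $\kappa\epsilon$ is *spare budget*, which the fit $V_0$ does not use. The bounds in Section 3 all concern $\kappa=0$.

**Theorem 1.** *For $\lambda\ge0$, write $y=D^T\lambda-\rho$. Then*
$$\mathcal E=\sup_{\lambda\ge0:\ y\perp U}\Big\{\epsilon\|y\|_{1,\omega}-\kappa\epsilon\|\Phi^Ty\|_\infty-\lambda^Tg\Big\}. \tag{3}$$
*In particular, $\mathcal E$ does not depend on $\psi$. If $\kappa=0$, it does not depend on $\Phi$ either.*

**Proof.** The Lagrangian of (1) for the reward $R_W$ is $\lambda^TR_W-y^TV$. Its infimum over $\mathcal V_\psi$ is $\lambda^TR_W-\psi\|\Phi^Ty\|_\infty$ if $y\perp U$, and $-\infty$ otherwise. The dual is feasible, because $y=0$ for $\lambda\in\mathcal M$. Strong duality therefore holds even if (1) is infeasible. Since $\lambda^TR_W=(y+\rho)^TW-\lambda^Tg$,
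$$\operatorname{err}(W)=\sup_{\lambda\ge0:\ y\perp U}\{y^TW-\psi\|\Phi^Ty\|_\infty-\lambda^Tg\}.$$
For $y\perp U$, the maximum of $y^TW$ over the functions allowed in Definition 1 is $(\psi-\kappa\epsilon)\|\Phi^Ty\|_\infty+\epsilon\|y\|_{1,\omega}$. Exchanging the two suprema gives (3). ∎

### 4.1. Discussion

The measures $\lambda$ in (3) are those that the free features cannot distinguish from occupancy measures. The formula is largest when $g=0$, so that case gives the worst-case error over all rewards.

**Corollary 1.** *Let $\omega=\mathbf 1$, let $\kappa=0$, and let $U$ be the constants. If some optimal pair $(s,a)$ has $P(s|s,a)=0$, then for all $\Phi$, $\psi$ and $\rho$,*
$$\frac{2\gamma\epsilon}{1-\gamma}\le\mathcal E\le\frac{2\epsilon}{1-\gamma}.$$

**Proof.** Here $y\perp U$ says that $\lambda$ has mass $1/(1-\gamma)$. Hence $\|D^T\lambda\|_1\le(1+\gamma)/(1-\gamma)$. The point mass at $(s,a)$ attains this value and has $\lambda^Tg=0$. Finally, $\|y\|_1$ and $\|D^T\lambda\|_1$ differ by at most $1$. ∎

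Making the Lyapunov function affordable does not by itself help. Consider three states with transitions $0\to1$, $1\to0$ and $2\to0$. State 2 has reward 1 and the others have reward 0, so $V^*=(0,0,1)$. Take uniform $\rho$, the features $\mathbf 1$ and $\ell=(1,2,2)$, and a bound of at least 3 on the weight of $\ell$.

In the sense of Taylor et al. (2014), $\ell$ is a Lyapunov function with exceptional set $\{0\}$ and $\beta=1/2$. The constant $1/2$ is a best uniform fit, and their corrected weight vector gives $\ell$ the weight $3/2$, which is within budget. Their Lemma 1 would then bound the error by $10/3$. But every feasible $V$ in the span satisfies
$$V(1)=V(2)\ge1+\gamma V(0)\ge1+\gamma^2V(1).$$
The error is at least $1/(3(1-\gamma^2))$, which exceeds $10/3$ at $\gamma=0.95$ and is unbounded as $\gamma\to1$. Their lemma therefore fails for a nonempty exceptional set. The remedy is to give the exceptional states features of their own.

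## 5. Lyapunov Functions and Exceptional Sets

Define the cost of a step by
$$c(s,a)=\omega(s)\big(1-\gamma P(s|s,a)\big).$$
When $\omega=\mathbf 1$, a step that surely changes the state costs $1$, and a step that stays in place costs $1-\gamma$.

**Definition 2.** A set $\mathcal B\subseteq\mathcal S$ and a function $L$ form a *Lyapunov pair at level $\epsilon$* if
$$DL+g\ge2\epsilon\,c\,\mathbf 1_{\mathcal S\setminus\mathcal B}. \tag{4}$$
For real $n\ge0$, the *Lyapunov profile* $\Lambda_\epsilon(n)$ is the least value of $\rho^TL$ over such pairs with $|\mathcal B|\le n$.

Condition (4) asks for drift outside $\mathcal B$ and for no adverse drift inside it. Each action is excused to the extent of its gap. The optimal actions force $L\ge0$. A pair that is valid for $g=0$ is valid for all rewards.

For a fixed $\mathcal B$, the least $L$ is the optimal value function of the reward $2\epsilon c\mathbf 1_{\mathcal S\setminus\mathcal B}-g$. Writing $x_\lambda(s)=\sum_a\lambda(s,a)c(s,a)$, we obtain
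$$\Lambda_\epsilon(n)=\min_{|\mathcal B|\le n}\ \max_{\lambda\in\mathcal M}\Big\{2\epsilon\sum_{s\notin\mathcal B}x_\lambda(s)-\lambda^Tg\Big\}. \tag{5}$$
The profile is nonincreasing in $n$ and nondecreasing in $\epsilon$. When $g=0$, it is proportional to $\epsilon$.

Our first lemma turns a Lyapunov pair into an error bound.

**Lemma 1.** *Let $(\mathcal B,L)$ be a Lyapunov pair at level $\epsilon$. Suppose that*

1. *$G=L-\epsilon\omega\mathbf 1_{\mathcal S\setminus\mathcal B}$ belongs to $U$, and*
2. *every $f$ supported on $\mathcal B$ with $\|f\|_\omega\le\epsilon$ belongs to $\mathcal V_{\kappa\epsilon}$.*

*Then $\mathcal E\le\rho^TL$, whatever other features are present.*

**Proof.** Let $W=V_0+\xi$ with $V_0\in\mathcal V_{\psi-\kappa\epsilon}$ and $\|\xi\|_\omega\le\epsilon$. The function $\bar V=V_0+\xi\mathbf 1_{\mathcal B}+G$ lies in $\mathcal V_\psi$. We have $\bar V-W=L-f$, where
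$$f=(\xi+\epsilon\omega)\mathbf 1_{\mathcal S\setminus\mathcal B},\qquad 0\le f\le2\epsilon\omega\mathbf 1_{\mathcal S\setminus\mathcal B}.$$
Because $f\ge0$,
$$(Df)(s,a)\le(1-\gamma P(s|s,a))f(s)\le2\epsilon c(s,a)\mathbf 1_{\mathcal S\setminus\mathcal B}(s).$$
By (4), $D\bar V-R_W=DL+g-Df\ge0$. So $\bar V$ is feasible, and $\operatorname{err}(W)\le\rho^T(L-f)\le\rho^TL$. ∎

The second hypothesis holds if the indicators of the states in $\mathcal B$ are free. It can also be met with spare budget, at the following rate.

**Definition 3.** Let $\kappa=0$ or $\kappa\ge1$. Put
$$r=\min\{K,\lfloor\kappa^2\rfloor\},\qquad d=r\ln(eK/r),$$
with $d=0$ if $\kappa=0$. The *effective size* of the feature set is $m=k+d$.

We omit $0<\kappa<1$. In that range, (3) and the inequality $\|\Phi^Ty\|_\infty\le\|y\|_{1,\omega}$ place $\mathcal E$ between its values without spare budget at levels $(1-\kappa)\epsilon$ and $\epsilon$.

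**Lemma 2.** *Let $\kappa\ge1$. There are an integer $n\ge d/18$ and at most $K$ vectors in $\{-1,1\}^n$ such that every point of $[-1,1]^n$ is a combination of them with coefficients of $L_1$ norm at most $\kappa$.*

Inclusions of this kind are known for random polytopes (Giannopoulos & Hartzoulaki, 2002; Litvak et al., 2005). Appendix A gives a proof with explicit constants. The next lemma says that no feature set can do substantially better than these constructions.

**Lemma 3.** *Let $0<\delta<1$ and $C_\delta=9(5/\delta)^{10}$. Every feature set satisfies*
$$\mathcal E\ge\Lambda_{(1-\delta)\epsilon}(C_\delta m).$$
*If $\kappa=0$, it also satisfies $\mathcal E\ge\Lambda_{\epsilon/32}(16k)$.*

**Proof Sketch.** A minimax argument yields one policy whose cost is spread over many states. We set $W=\epsilon\omega$ on a sparse random set and $W=-\epsilon\omega$ elsewhere. At most states of the random set, this raises the Bellman constraint by nearly $2\epsilon c$. A class of effective size $m$ cannot single out those states, so a feasible function must meet the raised constraint almost everywhere. The resulting slack accumulates along the policy and equals the error, apart from the gaps. The full proof is in Appendix B.

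We can now state the main result.

**Theorem 2.** *Fix an MDP, $\rho$, $\omega$, $\epsilon$, $k$ and $K$, and let $\kappa=0$ or $\kappa\ge1$. Let $\mathcal E^*$ be the infimum of $\mathcal E$ over all feature sets. For every $0<\delta<1$,*
$$\Lambda_{(1-\delta)\epsilon}(C_\delta m)\ \le\ \mathcal E^*\ \le\ \Lambda_\epsilon\!\left(\frac{m-1}{18}\right).$$
*If $\kappa=0$, and in particular for unregularized ALP with $k$ features, we also have*
$$\Lambda_{\epsilon/32}(16k)\ \le\ \mathcal E^*\ \le\ \Lambda_\epsilon(k-1).$$

**Proof.** The lower bounds are Lemma 3. For the upper bounds, take a pair $(\mathcal B,L)$ attaining $\Lambda_\epsilon(k-1+d/18)$. Let $U$ be spanned by $G$ and the indicators of $\min\{k-1,|\mathcal B|\}$ states of $\mathcal B$.

At most $d/18$ states of $\mathcal B$ remain. If there are any, assign them distinct coordinates in Lemma 2. Let each penalized feature equal $\omega$ times one of the sign vectors on these states, and zero elsewhere. Both hypotheses of Lemma 1 now hold, so $\mathcal E\le\Lambda_\epsilon(k-1+d/18)$. Both upper bounds follow, since $k-1+d/18\ge(m-1)/18$. ∎

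### 5.1. Discussion

Theorem 2 shows that Lyapunov functions are necessary. Suppose that any feature set of effective size $m$ guarantees error at most $A\epsilon$, even one designed with knowledge of the optimal policy. Then the MDP has a Lyapunov pair at level $(1-\delta)\epsilon$ with $\rho^TL\le A\epsilon$ and at most $C_\delta m$ exceptional states. The same holds for any class of $e^m$ functions, linear or not (see the end of Appendix B).

The theorem also prices the penalty. For $1\le\kappa^2\le K$, spare budget $\kappa\epsilon$ on $K$ well-chosen features is worth $\Theta(\kappa^2\log(eK/\kappa^2))$ free features, and no choice of penalized features makes it worth more.

Bound (2) is the case $\mathcal B=\emptyset$, $L=2\epsilon\omega/(1-\beta)$ of Lemma 1. A nonempty $\mathcal B$ can remove the horizon. The following corollary gives a bound of the kind that Taylor et al. sought. On a finite state space, each of their Lyapunov functions meets its hypothesis for some $b$.

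**Corollary 2.** *Let $\omega=\mathbf 1$. Suppose that $\ell\ge0$, $\beta<1$ and $b\ge0$ satisfy $\gamma\sum_{s'}P(s'|s,a)\ell(s')\le\beta\ell(s)+b$ for all $(s,a)$. If $\mathbf 1$, $\ell$, and the indicator of each state with $\ell(s)<1/(1-\gamma)$ are free, then for all rewards*
$$\mathcal E\le\frac{2\epsilon\,\big(b+(1-\gamma)\rho^T\ell\big)}{1-\beta}.$$

**Proof.** Put $L=2\epsilon(b+(1-\gamma)\ell)/(1-\beta)$. Then $DL\ge2\epsilon(1-\gamma)\ell$. Since $c\le1$, condition (4) holds with $\mathcal B=\{\ell<1/(1-\gamma)\}$, and Lemma 1 applies. ∎

Taylor et al. recommend taking $\rho$ to be the stationary distribution of the optimal policy. For that choice, the profile has a simple description.

**Corollary 3.** *Let $\omega=\mathbf 1$, and let $\rho$ be stationary for a deterministic optimal policy $\pi^*$ whose self-transition probabilities are at most $\zeta$. Let $\tau(n)$ be the mass of $\rho$ outside its $\lfloor n\rfloor$ most probable states. Then*
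$$\Lambda_\epsilon(n)\ge(1-\zeta)\frac{2\epsilon\,\tau(n)}{1-\gamma}.$$
*If every action other than that of $\pi^*$ has gap at least $2\epsilon/(1-\gamma)$, then also $\Lambda_\epsilon(n)\le2\epsilon\,\tau(n)/(1-\gamma)$.*

**Proof.** For the lower bound, use $\lambda(s,\pi^*(s))=\rho(s)/(1-\gamma)$ in (5).

For the upper bound, let $\mathcal B$ hold the $\lfloor n\rfloor$ most probable states. Let $L$ be the value of $\pi^*$ under the reward $2\epsilon\mathbf 1_{\mathcal S\setminus\mathcal B}$, so that $\rho^TL=2\epsilon\tau(n)/(1-\gamma)$. Condition (4) holds at the actions of $\pi^*$. At the other actions $DL\ge-2\gamma\epsilon/(1-\gamma)$, so $DL+g\ge2\epsilon$. ∎

## 6. Sampled Constraints

In practice, (1) is solved with only some of its constraints. The same Lyapunov pair controls the resulting error if the exceptional states are fully sampled.

**Observation 1.** *Assume the hypotheses of Lemma 1, and let $V^*$ be within $\epsilon$ of $\mathcal V_{\psi-\kappa\epsilon}$. Keep the objective of (1) and a subset of its constraints that includes all those at states of $\mathcal B$. Suppose a solution $\tilde V$ violates each omitted constraint by at most $\epsilon_pc(s,a)$. Then*
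$$\|\tilde V-V^*\|_{1,\rho}\le(1+\epsilon_p/\epsilon)\,\rho^TL.$$

**Proof.** Dropping constraints cannot raise the optimal objective, so $\rho^T(\tilde V-V^*)\le\rho^TL$. Put $F=\tilde V-V^*+\frac{\epsilon_p}{2\epsilon}L$. By (4), $DF\ge0$ at optimal actions, so $F\ge0$. Hence $|\tilde V-V^*|\le F+\frac{\epsilon_p}{2\epsilon}L$. Averaging over $\rho$ gives the claim. ∎

The bound on violations is an assumption here. Regularization alone does not supply it, because the weights of free features are unrestricted.

## 7. Examples

We illustrate the results on two domains from Taylor et al. (2014), with $\omega=\mathbf 1$.

### 7.1. Room Domain

In their stable $25\times25$ room, each action either meets a wall or reduces by one the Manhattan distance $\ell$ to the nearer goal corner. Let $\mathcal B$ consist of the two goal corners, which are absorbing.

Outside $\mathcal B$, a move has $D\ell\ge1=c$, and a blocked action has $D\ell\ge1-\gamma=c$. On $\mathcal B$ we have $D\ell=0$. So $(\mathcal B,2\epsilon\ell)$ is a Lyapunov pair. If $\mathbf 1$, $\ell$ and the two corner indicators are free, then $\mathcal E\le2\epsilon\rho^T\ell\le48\epsilon$ for every $\gamma$.

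If only the constant is free and $\kappa=0$, Corollary 1 gives $\mathcal E\ge2\gamma\epsilon/(1-\gamma)$. This holds even when the other three features are available under the penalty.

### 7.2. Random Walks

Take $J$ independent copies of their random walk, truncated to $\{0,\dots,N\}$ with $N\ge1/(1-\gamma)$. Each copy steps down with probability $\alpha\in(1/2,1)$ and up otherwise, staying in place when blocked. There is one action. Let $\rho$ be the stationary distribution, which is proportional to $\theta^{s_1+\dots+s_J}$ with $\theta=(1-\alpha)/\alpha$. Both parts of Corollary 3 apply, with $\zeta=\alpha^J$.

For integers $1\le j\le N$,
$$(1-\theta)^J\theta^{Jj}\le\tau(j^J)\le J\theta^j.$$
The upper bound comes from the set $\{0,\dots,j-1\}^J$. The lower bound holds because any $j^J$ states omit a point of $\{0,\dots,j\}^J$. Now fix $J$ and $\alpha$, and let $\gamma\to1$. By Theorem 2, the effective size that is necessary and sufficient for error $O(\epsilon)$ is
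$$m=\Theta\!\left(\log^J\frac1{1-\gamma}\right).$$

If instead $J\to\infty$, we use $\max_s\rho(s)\le\alpha^J$, which gives $\tau(n)\ge1-n\alpha^J$. Every feature set with $m=o(\alpha^{-J})$ then has
$$\mathcal E\ge\frac{(2-o(1))\,\epsilon}{1-\gamma}.$$
Every coordinate of this system is stable. Even so, the classical bound cannot be improved, not even in its constant, without exponential effective size.

## 8. Conclusion

The features to exempt from the penalty are a Lyapunov function and the indicators of its exceptional states. For every finite MDP, this choice is optimal in the sense of Theorem 2. Stability helps RALP to the extent that it confines the movement of near-optimal policies to a small set of states.

Our results concern the error of the value function, which is also the looseness of the upper bound that the linear program certifies. They do not characterize the loss of the greedy policy. The lower bound uses irregular perturbations of the value function, so smooth errors may be amplified less. It also does not cover programs that relax the Bellman constraints. These cases, and the best dependence of $C_\delta$ on $\delta$, remain for future work.

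## A. Proof of Lemma 2

By the separating hyperplane theorem, it suffices to find at most $K$ sign vectors $\phi_j$ with
$$\max_j|\phi_j^Ty|\ge\|y\|_1/\kappa\qquad\text{for all }y\in\mathbb R^n.$$

*Case 1: $K\le2500r$.* Here $d\le9r$. Let $n$ be the largest power of two not exceeding $r$, so that $n\ge d/18$. The rows of a Hadamard matrix of order $n$ satisfy
$$\max_j|\phi_j^Ty|\ge\|y\|_2\ge\|y\|_1/\sqrt n\ge\|y\|_1/\kappa.$$

*Case 2: $r\le3$.* Let $n=1+\lfloor\log_2K\rfloor$, so that $d\le3(1+\ln K)\le6n$. Take all $2^{n-1}\le K$ sign vectors with first coordinate $1$. Then $\max_j|\phi_j^Ty|=\|y\|_1$.

*Case 3: $r\ge4$ and $K>2500r$.* Put $q=\lfloor r/4\rfloor\ge r/8$ and $M=100q$. We first find $x_1,\dots,x_M\in\{-1,1\}^q$ such that
$$\frac1M\sum_i|x_i^Ty|\ge\frac12\|y\|_2\qquad\text{for all }y\in\mathbb R^q. \tag{6}$$
Draw the $x_i$ independently and uniformly. Khinchin's inequality gives $\mathbb E|x_1^Ty|\ge\|y\|_2/\sqrt2$ (Szarek, 1976). Let $\sigma_i$ be independent random signs. Symmetrization and the contraction principle (Ledoux & Talagrand, 1991) give
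$$\mathbb E\sup_{\|y\|_2=1}\Big(\mathbb E|x_1^Ty|-\frac1M\sum_i|x_i^Ty|\Big)\le\frac2M\,\mathbb E\Big\|\sum_i\sigma_ix_i\Big\|_2\le2\sqrt{q/M}=\frac15.$$
Since $1/\sqrt2-1/5>1/2$, some draw satisfies (6).

Now put
$$b=\lfloor\log_2(K/(25r))\rfloor\ge\tfrac12\log_2(K/r)\ge\tfrac12\ln(eK/r),$$
and let $n=qb\ge d/16$. Take all vectors $(\pm x_i,\dots,\pm x_i)$ with $b$ blocks. There are at most $M2^b\le K$ of them. For $y=(y_1,\dots,y_b)$, the largest inner product with these vectors is
$$\max_i\sum_l|x_i^Ty_l|\ge\frac12\sum_l\|y_l\|_2\ge\frac{\|y\|_1}{2\sqrt q}\ge\frac{\|y\|_1}{\kappa}.\qquad∎$$

## B. Proof of Lemma 3

The proof requires two further lemmas. In (5), the policy may depend on the exceptional set. The first lemma replaces these policies with a single one whose cost is spread out.

**Lemma 4.** *Let $\eta,n>0$ and $0<p<1$, and suppose $\Lambda:=\Lambda_{(1-p)\eta}(n)>0$. There are $\lambda\in\mathcal M$, a distribution $\nu$ on $\mathcal S$, and $v>0$ such that*
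$$v\nu\le x_\lambda,\qquad \max_s\nu(s)\le\frac1{pn},\qquad 2\eta v-\lambda^Tg\ge\Lambda.$$

**Proof.** Put $t=\Lambda/(2\eta pn)$. For $\lambda\in\mathcal M$ and $b\in[0,1]^{\mathcal S}$, define
$$F(\lambda,b)=2\eta\sum_s\big[(1-b_s)x_\lambda(s)+tb_s\big]-\lambda^Tg.$$
We claim that $\max_\lambda\min_bF\ge\Lambda$. Otherwise, since $F$ is affine in each argument, the minimax theorem gives a $b$ with $\max_\lambda F(\lambda,b)<\Lambda$.

The occupancy measure of an optimal policy has $\lambda^Tg=0$. Hence $2\eta t\sum_sb_s<\Lambda$, that is, $\sum_sb_s<pn$. The set $\mathcal B=\{s:b_s\ge p\}$ thus has fewer than $n$ elements. For every $\lambda\in\mathcal M$,
$$2(1-p)\eta\sum_{s\notin\mathcal B}x_\lambda(s)-\lambda^Tg\le F(\lambda,b)<\Lambda.$$
This contradicts (5) and proves the claim.

Take a maximizing $\lambda$, and put $v=\sum_s\min\{x_\lambda(s),t\}$. The claim says that $2\eta v-\lambda^Tg\ge\Lambda$. In particular, $v\ge\Lambda/(2\eta)=pnt$. So $\nu=\min\{x_\lambda,t\}/v$ has the required properties. ∎

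Fix $\lambda\in\mathcal M$. For a state with $x_\lambda(s)>0$ and a function $F$ on state-action pairs, write
$$\overline F(s)=\frac1{x_\lambda(s)}\sum_a\lambda(s,a)F(s,a).$$
For the same states, define $Q(s,s)=0$ and
$$Q(s,s')=\frac{\gamma\,\omega(s')}{x_\lambda(s)}\sum_a\lambda(s,a)P(s'|s,a)\qquad(s'\ne s).$$
Separating the self-transition in the definition of $D$ gives
$$\overline{Df}=(I-Q)(f/\omega). \tag{7}$$
Taking $f=\omega$ shows that the row sums of $Q$ are at most $1$. All expressions below that involve a bar or $Q$ are evaluated at states with $x_\lambda(s)>0$.

For a function $V$, define
$$h_V=\frac1{2\epsilon}\,\overline{D(V+\epsilon\omega)+g},$$
and let $\hat h_V$ be $h_V$ clipped to $[0,1]$.

**Lemma 5.** *Let $0<p\le1/5$, and let $\nu$ be any distribution on $\{x_\lambda>0\}$. There is a set of at most $\exp(18m/p^5)$ functions with values in $[0,1]$ such that every $\hat h_V$ with $V\in\mathcal V_{\kappa\epsilon}$ is within $p^2$ of one of them in $\|\cdot\|_{1,\nu}$.*

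**Proof.** Write $V=u+\epsilon\Phi w$ with $u\in U$ and $\|w\|_1\le\kappa$. By (7),
$$h_V=h_u+\sum_jw_j\chi_j,\qquad\chi_j=\tfrac12(I-Q)(\phi_j/\omega),\qquad|\chi_j|\le1.$$
Put $r'=\min\{K,\lceil4\kappa^2/p^4\rceil\}$, so that $r\le r'\le9r/p^4$.

The sum $\sum_jw_j\chi_j$ is within $p^2/2$ of a combination of $r'$ of the $\chi_j$. This is trivial if $\kappa=0$ or $r'=K$. Otherwise we use Maurey's argument (Pisier, 1981). Consider the random function that equals $\kappa\operatorname{sign}(w_j)\chi_j$ with probability $|w_j|/\kappa$, and zero with the remaining probability. An average of $r'$ independent copies has expected squared $L_2(\nu)$ distance at most $\kappa^2/r'\le p^4/4$ from the sum.

Every $h_V$ is therefore within $p^2/2$ of one of $\binom K{r'}$ affine spaces of dimension at most $j=k+r'$. Clipping does not increase distances, and each clipped space has pseudo-dimension at most $j$.

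Haussler (1995) proved that a class of $[0,1]$-valued functions of pseudo-dimension at most $j$ has a $t$-net in $\|\cdot\|_{1,\nu}$ of size at most $e(j+1)(2e/t)^j$. For $t=p^2/2$, this is at most $(8e^2/p^2)^j$. Both $r'$ and $\ln\binom K{r'}$ are at most $9d/p^4$. The logarithm of the total size of the nets is thus at most
$$\Big(k+\frac{9d}{p^4}\Big)\Big(1+\ln\frac{8e^2}{p^2}\Big)\le\frac{9m}{p^4}\cdot\frac2p.\qquad∎$$

**The first bound of Lemma 3.** We use the principle behind constraint sampling (de Farias & Van Roy, 2004): a simple function that meets a random sample of constraints meets most of them. Here that principle yields a lower bound.

By Theorem 1, we may assume $\psi=\kappa\epsilon$. Put
$$p=\delta/5,\qquad\eta=(1-4p)\epsilon,\qquad n=9m/p^{10}=C_\delta m.$$
Since $(1-p)\eta\ge(1-\delta)\epsilon$, it suffices to prove $\mathcal E\ge\Lambda:=\Lambda_{(1-p)\eta}(n)$. This is trivial if $\Lambda=0$. Otherwise take $\lambda$, $\nu$ and $v$ from Lemma 4.

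Let the $z(s)$ be independent Bernoulli variables with mean $p$, and put $W=\epsilon\omega(2z-1)$. This function is within $\epsilon$ of $0\in\mathcal V_0$, so $\mathcal E\ge\mathbb E\operatorname{err}(W)$.

Let $V\in\mathcal V_{\kappa\epsilon}$ be feasible for $R_W$. Its slack $\sigma=D(V-W)+g$ is nonnegative, and (7) gives $\overline\sigma=2\epsilon(h_V-z+Qz)$. Since $D^T\lambda=\rho$ and $x_\lambda\ge v\nu$,
$$\rho^T(V-W)=\lambda^T\sigma-\lambda^Tg\ \ge\ 2\epsilon v\,\nu^T(h_V-z+Qz)-\lambda^Tg. \tag{8}$$

We have $h_V-z+Qz\ge0$ and $Qz\ge0$. Checking the cases $z(s)=0$ and $z(s)=1$ gives the pointwise inequalities
$$h_V-z+Qz\ge\hat h_V-z,\qquad z(1-\hat h_V)\le z\,Qz. \tag{9}$$
Define
$$Y=\sum_s\nu(s)z(s)(Qz)(s),\qquad X=\sup_{V'\in\mathcal V_{\kappa\epsilon}}\sum_s\nu(s)(p-z(s))\big(1-\hat h_{V'}(s)\big).$$
The second inequality in (9) gives $p(1-\nu^T\hat h_V)\le X+Y$. Combining this with the first inequality and (8),
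$$\operatorname{err}(W)\ge2\epsilon v\Big(1-\nu^Tz-\frac{X+Y}p\Big)-\lambda^Tg. \tag{10}$$
This also holds when no feasible $V$ exists.

It remains to take expectations. We have $\mathbb E\,\nu^Tz=p$. Since $Q$ has zero diagonal and row sums at most $1$, $\mathbb EY\le p^2$.

For a fixed $[0,1]$-valued function, Hoeffding's lemma shows that the sum defining $X$ is centered and sub-Gaussian with variance proxy $\frac14\sum_s\nu(s)^2\le1/(4pn)$. The expected maximum of $e^H$ such variables is at most $\sqrt{H/(2pn)}$. By Lemma 5,
$$\mathbb EX\le p^2+\sqrt{\frac{18m/p^5}{2pn}}=2p^2.$$
Taking expectations in (10) now gives
$$\mathcal E\ge2\epsilon v(1-4p)-\lambda^Tg=2\eta v-\lambda^Tg\ge\Lambda.$$

**The second bound of Lemma 3.** This part adapts the vertex argument used for widths of cubes (Pinkus, 1985). Let $\kappa=0$, and assume $\Lambda_{\epsilon/32}(16k)>0$. Apply Lemma 4 with $p=1/2$, $\eta=\epsilon/16$ and $n=16k$, so that $\max_s\nu(s)\le1/(8k)$.

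For a uniformly random subset $T$ of the support of $\nu$, the sum $\sum_{s\in T}\nu(s)(1-(Q\mathbf 1_T)(s))$ has mean at least $1/4$. Fix a $T$ for which it is at least $1/4$. For $\xi\in[-1,1]^T$, extended by zero, define
$$\lambda'(s,a)=\lambda(s,a)\Big(1+\frac{v\nu(s)\xi(s)}{x_\lambda(s)}\Big)\quad\text{for }s\in T,$$
and $\lambda'=\lambda$ elsewhere. Then $\lambda'\ge0$. By (7), the vector $y=D^T\lambda'-\rho$ satisfies
$$y^Tf=v\sum_{s\in T}\nu(s)\xi(s)\big[(I-Q)(f/\omega)\big](s)\qquad\text{for all }f.$$

The condition $y\perp U$ imposes at most $k$ homogeneous linear equations on $\xi$. A vertex of the resulting section of the cube has $|\xi(s)|=1$ at all but at most $k$ states of $T$. Choose such a vertex. Replacing $\xi$ by $-\xi$ if necessary, we may assume $\lambda'^Tg\le\lambda^Tg$.

Taking $f=\omega\operatorname{sign}(\xi)$ gives
$$\|y\|_{1,\omega}\ge v\sum_{s\in T}\nu(s)|\xi(s)|\big(1-(Q\mathbf 1_T)(s)\big)\ge v\Big(\frac14-\frac18\Big).$$
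By Theorem 1,
$$\mathcal E\ge\frac{\epsilon v}8-\lambda^Tg=2\eta v-\lambda^Tg\ge\Lambda_{\epsilon/32}(16k).\qquad∎$$

Once the class $\mathcal V_{\kappa\epsilon}$ is fixed, the proof of the first bound uses it only through Lemma 5 and the fact that it contains $0$. A class of at most $e^m$ functions can be translated to contain $0$, and its clipped functions $\hat h_V$ form their own net. So for any such class, there is a $W$ within $\epsilon$ of the class for which every feasible member has error at least $\Lambda_{(1-\delta)\epsilon}(C_\delta m)$.
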